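\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the satisfaction of aggrieved coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 91A12}

\begin{abstract}
A preimputation outside the core of a cooperative game aggrieves a collection of coalitions. Laplace Mermoud characterized the collections whose payments can all be improved by one domination, and called blind spots the regions where this fails. We characterize the collections whose members can all be fully satisfied by one domination, whatever their excesses are. For generic balanced games, we deduce that the core dominates every other preimputation in some neighborhood of it if and only if a linear system, which depends only on the tight coalitions, is solvable at each vertex. For the same games, we prove that there is no blind spot if and only if the core can be reached from every preimputation by finitely many dominations that harm no aggrieved coalition. Finally, we show that no list of forbidden collections characterizes core stability among all balanced games.
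\end{abstract}

\maketitle

\section{Introduction}

In the theory of von Neumann and Morgenstern~\cite{vNM}, an allocation is abandoned when some coalition can afford another one that all its members prefer. This relation, called \emph{domination}, describes the complaint of a single coalition. However, an allocation outside the core usually aggrieves several coalitions, and the one that speaks first may be paid at the expense of the others. Cooperation between all the players therefore depends on whether one coalition can make a counterproposal that the other aggrieved coalitions also accept.

\medskip

Laplace Mermoud~\cite{LM24} approached this question through the set system formed by the aggrieved coalitions. His main theorem states that a domination lowering none of their payments exists if and only if this set system remains unbalanced when the singletons of one of its members are added. The regions where the condition fails are the \emph{blind spots}. No state in a blind spot is dominated by a core element, so their absence is necessary for the core to be a stable set. The theorem leaves two questions open. An improved payment need not be a satisfactory one, and we may ask when all the complaints can be met in full. We may also ask what the absence of blind spots guarantees.

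\medskip

Core stability itself was characterized by Grabisch and Sudh\"olter~\cite{GS}, through a nested balancedness condition on the worths of the coalitions; see~\cite{LGS} for its algorithmic use. Simpler sufficient conditions rest on the notion of extendability of Kikuta and Shapley~\cite{KS}, refined by Shellshear~\cite{Sh} and by Shellshear and Sudh\"olter~\cite{SS}. Another line of work allows several dominations in a row. Sengupta and Sengupta~\cite{SeSe} showed that a nonempty core can be reached in this way, and B\'eal, R\'emila and Solal~\cite{BRS} that \(n-1\) steps suffice with \(n\) players. These results use weak domination, and do not require that the other aggrieved coalitions be spared. The cohesion flow of~\cite{LM25} converges to the core in continuous time, but it does not proceed by dominations, and that paper suggests looking for dynamics that do.

\medskip

The present paper addresses both questions. Our main result, Theorem~\ref{th:main}, holds for every collection of proper coalitions, and its first part is the theorem of~\cite{LM24}. Its second part states that the coalitions can all be satisfied by one domination, whatever their positive excesses are, if and only if the collection has a minimal member \(S\) such that the traces of the others on the complement of \(S\) are unbalanced. Its third part allows excesses of any sign, at least one being positive. Then one domination always suffices if and only if, for a single vector of excesses, \emph{every} member can act as the dominating coalition. We call such collections \emph{concordant}.

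\medskip

We then turn to \emph{generic} balanced games, which include all balanced games outside a finite union of hyperplanes. For them, the core dominates all the other nearby states if and only if the tight coalitions at each vertex form a concordant collection (Theorem~\ref{th:local}). For them also, the absence of blind spots is necessary \emph{and sufficient} for the core to be reachable from every state by finitely many dominations that harm no aggrieved coalition (Theorem~\ref{th:reach}). A limiting form of this last equivalence holds for all balanced games. We also obtain a sufficient condition for core stability which, among generic games, is strictly weaker than the vital-exact extendability of~\cite{SS} (Theorem~\ref{th:global}). Lastly, Theorem~\ref{th:impossible} shows that no enlargement of the list of collections forbidden in~\cite{LM24} characterizes core stability among all balanced games.

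\medskip

Section~\ref{sec:prelim} recalls the definitions and the theorem on blind spots. Section~\ref{sec:main} contains the main result, which Section~\ref{sec:stability} applies to core stability. Section~\ref{sec:reach} deals with successive dominations, and Section~\ref{sec:limits} with the limits of criteria based on collections.

\section{Preliminaries}\label{sec:prelim}

Let \(N\) be a finite set of \(n \geq 2\) players. A \emph{coalition} is a nonempty subset of \(N\), and it is \emph{proper} if it differs from \(N\). We write \(\one^S\) for the indicator vector of \(S\), and \(x(S) = \sum_{i \in S} x_i\). A \emph{game} \((N,v)\) is given by a function \(v : 2^N \to \bbR\) with \(v(\emptyset) = 0\). Its \emph{preimputations}, or \emph{states}, and the \emph{side payments} form the sets
\[
X(v) = \{x \in \bbR^N \mid x(N) = v(N)\} \qquad \text{and} \qquad \Sigma = \{\sigma \in \bbR^N \mid \sigma(N) = 0\}.
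\]
The \emph{excess} of \(S\) at \(x\) is \(e_S(x) = v(S) - x(S)\). The coalitions \emph{aggrieved} at \(x\) and the coalitions \emph{tight} at \(x\) form the collections
\[
\phi(x) = \{S \text{ proper} \mid e_S(x) > 0\} \qquad \text{and} \qquad \tau(x) = \{S \text{ proper} \mid e_S(x) = 0\}.
\]
The \emph{core} \(C(v)\) is the polytope of states with \(\phi(x) = \emptyset\), and the game is \emph{balanced} if its core is nonempty. A collection \(\calC\) is \emph{feasible} if its \emph{region} \(X_\calC(v) = \{x \in X(v) \mid \phi(x) = \calC\}\) is nonempty.

\begin{definition}[von Neumann and Morgenstern~\cite{vNM}] \leavevmode \newline
A state \(y\) \emph{dominates} a state \(x\) \emph{via} a coalition \(S\) if \(y(S) \leq v(S)\) and \(y_i > x_i\) for all \(i \in S\). The core is \emph{stable} if each state outside it is dominated by a core element.
\end{definition}

The dominating coalition always belongs to \(\phi(x)\). A collection \(\calB\) of nonempty subsets of a finite set \(M\) is \emph{balanced} on \(M\) if \(\sum_{T \in \calB} \lambda_T \one^T = \one^M\) for some positive weights. A collection is \emph{unbalanced} on \(M\) if it contains no balanced collection. The set \(M\) is \(N\) unless we say otherwise. We use the following form of Gordan's alternative.

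\begin{proposition}[Billera et al.~\cite{BMMWW}]\label{prop:unbalanced} \leavevmode \newline
A collection \(\calC\) is unbalanced on \(M\) if and only if some \(\sigma \in \bbR^M\) satisfies \(\sigma(M) = 0\) and \(\sigma(T) > 0\) for all \(T \in \calC\).
\end{proposition}

In a balanced game, every \(\phi(x)\) is unbalanced: take \(\sigma = y - x\) with \(y \in C(v)\).

\begin{definition}
A coalition \(S \in \calC\) is a \emph{leader} of \(\calC\) if \(\calC \cup \{\{i\} \mid i \in S\}\) is unbalanced. Equivalently, some side payment \(\sigma\), called a \emph{witness}, satisfies \(\sigma_i > 0\) for all \(i \in S\) and \(\sigma(T) > 0\) for all \(T \in \calC\).
\end{definition}

Let \(\calC\) be a nonempty feasible collection. Following~\cite{LM24}, its region is a \emph{blind spot} if there are no \(x \in X_\calC(v)\), \(y \in X(v)\) and \(S \in \calC\) such that \(y_i > x_i\) for all \(i \in S\) and \(y(T) \geq x(T)\) for all \(T \in \calC\). A game with a stable core has no blind spot.

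\begin{theorem}[Laplace Mermoud~\cite{LM24}]\label{th:LM} \leavevmode \newline
Let \(\calC\) be a nonempty feasible collection of a balanced game. Its region is a blind spot if and only if \(\calC\) has no leader.
\end{theorem}

Some of our results exclude accidental equalities between the worths.

\begin{definition}
A game is \emph{generic} if, for every state \(x\), the vectors \(\one^N\) and \(\one^T\), \(T \in \tau(x)\), are linearly independent.
\end{definition}

In a generic game, the values \(\sigma(T)\), \(T \in \tau(x)\), of a side payment can be prescribed arbitrarily. A relation \(\sum_T \gamma_T \one^T = 0\) among coalitions of \(\tau(x) \cup \{N\}\) forces \(\sum_T \gamma_T v(T) = 0\). By fixing one relation for each dependent family of coalitions, we see that the games that are not generic lie in a finite union of hyperplanes.

\section{When can all the aggrieved coalitions be satisfied?}\label{sec:main}

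In this section, \(\calC\) is a nonempty collection of proper coalitions. We record what each of them demands, without referring to a game.

\begin{definition}
A \emph{claim} on \(\calC\) is a vector \(c \in \bbR^\calC\) with at least one positive coordinate. It is \emph{positive} if all its coordinates are. A side payment \(\sigma\) \emph{settles} \(c\) \emph{via} \(S \in \calC\) if
\[
\sigma_i > 0 \ \text{ for all } i \in S, \qquad \sigma(S) = c_S, \qquad \sigma(T) \geq c_T \ \text{ for all } T \in \calC.
\]
\end{definition}

When \(c_T = e_T(x)\) for all \(T \in \calC\), these conditions say exactly that \(x + \sigma\) dominates \(x\) via \(S\) and pays every member of \(\calC\) at least its worth. A coordinate \(c_T \leq 0\) stands for a coalition that is content and must remain so.

\begin{definition}
A coalition \(S \in \calC\) is \emph{free} if it contains no other member of \(\calC\) and the collection \(\{T \setminus S \mid T \in \calC,\ T \neq S\}\) is unbalanced on \(N \setminus S\).
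\end{definition}

\begin{definition}
A \emph{scale} of \(\calC\) is a positive claim that can be settled via each member of \(\calC\). The collection is \emph{concordant} if it has a scale.
\end{definition}

Thus \(\calC\) is concordant if and only if the linear system
\begin{equation}\label{eq:concordant}
\sigma^S \in \Sigma, \qquad \sigma^S_i > 0, \qquad \sigma^S(T) \geq \sigma^T(T) \qquad (S, T \in \calC,\ i \in S)
\end{equation}
in \(n \lvert \calC \rvert\) unknowns has a solution. A scale restricts to a scale of every nonempty subcollection.

\medskip

We can now state the main result. Its first part restates Theorem~\ref{th:LM}.

\begin{theorem}\label{th:main}
Let \(\calC\) be a nonempty collection of proper coalitions.
\begin{enumerate}
\item[(a)] Some positive claim on \(\calC\) can be settled if and only if \(\calC\) has a leader.
\item[(b)] Every positive claim on \(\calC\) can be settled if and only if \(\calC\) has a free member. If it has none, the claim \((1, \ldots, 1)\) cannot be settled.
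\item[(c)] Every claim on \(\calC\) can be settled if and only if \(\calC\) is concordant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A side payment that settles a positive claim via \(S\) is a witness for \(S\). Conversely, a witness \(\sigma\) settles the claim \((\sigma(T))_{T \in \calC}\).

\medskip

(b) Let \(S\) be free. By Proposition~\ref{prop:unbalanced} applied on \(N \setminus S\), some side payment \(\rho\) vanishes on every player of \(S\) and satisfies \(\rho(T) > 0\) for all \(T \in \calC \setminus \{S\}\). A positive claim \(c\) is then settled via \(S\) by
\[
\frac{c_S}{\lvert S \rvert} \one^S - \frac{c_S}{n - \lvert S \rvert} \one^{N \setminus S} + K \rho
\]
for every sufficiently large \(K\).

Now suppose that \(\sigma\) settles \((1, \ldots, 1)\) via a coalition \(S\) that is not free. There is a convex combination \(f = \sum_{T \in \calC \setminus \{S\}} \lambda_T \one^T\) that takes a constant value \(\kappa \geq 0\) on \(N \setminus S\). Indeed, if \(S\) contains another member \(T\), take \(f = \one^T\). Otherwise the traces \(T \setminus S\) contain a balanced collection on \(N \setminus S\); choose one coalition for each of its elements, and normalize the weights. Since \(\sigma(N) = 0\) and \(f_i \leq 1\) for all \(i\), we have
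\[
1 \leq \sum_{T} \lambda_T \sigma(T) = \langle f - \kappa \one^N, \sigma \rangle = \sum_{i \in S} (f_i - \kappa) \sigma_i \leq \sigma(S) = 1.
\]
Every \(\sigma_i\) with \(i \in S\) is positive, so \(f_i - \kappa = 1\) on \(S\). Hence \(\kappa = 0\) and \(f = \one^S\). This is impossible, because a vertex of the unit cube is not a convex combination of other vertices.

\medskip

(c) Let \(\mu\) be a scale, settled via each \(S\) by \(\sigma^S\). Given a claim \(c\), let \(S\) attain \(t = \max_{T \in \calC} c_T / \mu_T > 0\). Then \(t \sigma^S\) settles \(c\) via \(S\).

Conversely, assume that every claim can be settled. By (a), \(\calC\) is unbalanced. Let \(U_S\) be the set of claims \(c\) settled via \(S\) by some \(\sigma\) with \(\sigma(T) > c_T\) for all \(T \neq S\). This set is open, because \((c'_S / c_S) \sigma\) has the same property for \(c'\) close to \(c\). Moreover, \(c_S > 0\) on \(U_S\).

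We show that each claim \(c\) lies in some \(U_S\). The polyhedron
\[
\Pi = \{\sigma \in \Sigma \mid \sigma(T) \geq c_T \text{ for all } T \in \calC\}
\]
does not contain \(0\), and has full dimension in \(\Sigma\) by Proposition~\ref{prop:unbalanced}. The forms \(\sigma \mapsto \sigma(T)\) are nonzero on \(\Sigma\), and none is a positive multiple of another. Hence, at a point in the relative interior of a facet of \(\Pi\), exactly one of the inequalities is an equality. Subtract \(1\) from \(c_T\) for every \(T\) that does not define a facet. The resulting vector \(c'\) defines the same polyhedron, so it is still a claim. Let \(\sigma\) settle \(c'\) via \(S\). Then \(\sigma \in \Pi\), so \(c'_S = \sigma(S) \geq c_S\). Therefore \(S\) defines a facet, and this facet contains \(\sigma\). Moving \(\sigma\) slightly towards a relative interior point of the facet shows that \(c \in U_S\).

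The open sets \(U_S\) thus cover the simplex \(\Delta = \{c \in \bbR^\calC_+ \mid \sum_T c_T = 1\}\). By compactness, there are closed sets \(F_S \subseteq U_S \cap \Delta\) that still cover it. As \(c_S > 0\) on \(F_S\), each face of \(\Delta\) is covered by the sets \(F_S\) indexed by its own vertices. The Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} states that closed sets with this property have a common point. Such a point is a scale of \(\calC\).
\end{proof}

\begin{remark}
Every positive claim \(c\) on an unbalanced collection \(\calC\) occurs in a balanced game. Put \(v(T) = c_T\) on \(\calC\), \(v(N) = 0\), and \(v(T) = -K\) on the other coalitions. For large \(K\), the core is nonempty by Proposition~\ref{prop:unbalanced}, and \(\phi(0) = \calC\). Hence the collection of aggrieved coalitions alone decides whether one domination can satisfy them all in exactly two cases. The answer is always negative if there is no leader, and always positive if there is a free member. In every other case, both answers occur.
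\end{remark}

\begin{example}\label{ex:collections}
Let \(N = \{1,2,3,4\}\) and \(\calC = \{\{1,2\}, \{1,3\}, \{1,4\}\}\). The coalition \(\{1,2\}\) is a leader, with witness \((3,1,-2,-2)\). No member is free, since the traces of any two of them partition the complement of the third. Consider the balanced game with \(v(N) = 4\), \(v = 3\) on \(\calC\) and \(v = 0\) elsewhere. The state \((1,1,1,1)\) does not lie in a blind spot, yet no state dominating it satisfies the three aggrieved coalitions.

The collection \(\{\{1,2\}, \{1,3\}, \{4\}\}\) has the free member \(\{4\}\). It is not concordant, because every member of a concordant collection is a leader, and the partition \(\{\{1,3\}, \{2\}, \{4\}\}\) prevents \(\{1,2\}\) from being one. The three conditions of Theorem~\ref{th:main} are therefore distinct.
\end{example}

\section{Applications to core stability}\label{sec:stability}

Suppose that the players have agreed on a core element, and that a small disturbance moves the state out of the core. We ask whether one domination restores an agreement.

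\begin{definition}
A nonempty core is \emph{locally stable} if it has a neighborhood in \(X(v)\) in which each state outside the core is dominated by a core element.
\end{definition}

\begin{theorem}\label{th:local}
Let \((N,v)\) be a balanced game. If \(\tau(y)\) is concordant for every vertex \(y\) of the core, then the core is locally stable. If the game is generic, the converse also holds.
\end{theorem}

\begin{proof}
Assume the condition on the vertices, and let \(y \in C(v)\). If \(\tau(y) = \emptyset\), all the states near \(y\) are in the core. Otherwise, \(\tau(y)\) is contained in the tight collection of a vertex, so it has a scale \(\mu\), settled via each \(S\) by some \(\sigma^S\). Let \(x \notin C(v)\) be close to \(y\), so that \(\phi(x) \subseteq \tau(y)\). Let \(S\) attain \(t = \max_{T \in \tau(y)} e_T(x) / \mu_T > 0\). The state \(z = x + t \sigma^S\) dominates \(x\) and satisfies every coalition of \(\tau(y)\). As \(x\) tends to \(y\), so does \(z\). Hence \(z\) satisfies the other coalitions too when \(x\) is close enough to \(y\). The union of the neighborhoods obtained in this way proves local stability.

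\medskip

Now let the game be generic, with a locally stable core. Let \(y\) be a vertex and \(c\) a claim on \(\tau(y)\). Choose \(d \in \Sigma\) with \(d(T) = -c_T\) for all \(T \in \tau(y)\). For small \(\varepsilon > 0\), the state \(x = y + \varepsilon d\) lies outside the core, has \(\phi(x) \subseteq \tau(y)\), and is dominated by a core element \(z\). Then \((z - x)/\varepsilon\) settles \(c\). By Theorem~\ref{th:main}(c), \(\tau(y)\) is concordant.
\end{proof}

At a vertex of the core of a generic game, exactly \(n-1\) coalitions are tight. The test at this vertex is thus the system~\eqref{eq:concordant} with \(n(n-1)\) unknowns, in which the worths do not appear. If the scales can be chosen consistently from one vertex to another, the conclusion becomes global.

\medskip

To compare with earlier work, we recall the terminology of~\cite{SS}. A coalition \(S\) is \emph{exact} if \(y(S) = v(S)\) for some core element \(y\). It is \emph{vital} if, at some core element, none of its proper subcoalitions is tight. It is \emph{extendable} if each core element of the subgame on \(S\) is the restriction of an element of \(C(v)\). Shellshear and Sudh\"olter proved that a balanced game has a stable core if it is \emph{vital-exact extendable}, i.e., if all its vital and exact coalitions are extendable.

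\begin{theorem}\label{th:global}
Let \((N,v)\) be a balanced game, and let \(\calF\) be the set of its proper exact coalitions. If some \(\mu \in \bbR^\calF\) restricts to a scale of \(\tau(y)\) for every vertex \(y\) of the core, then the core is stable. If the game is generic and vital-exact extendable, then \(\mu_S = \lvert S \rvert\) is such a vector.
\end{theorem}

\begin{proof}
Let \(x \notin C(v)\). A segment from a core element to \(x\) leaves the core at a point where some member of \(\phi(x)\) is tight. Hence \(t = \max_{T \in \calF} e_T(x)/\mu_T\) is positive. Let \(S\) attain it, and let \(y\) maximize the concave function \(g(y) = \min_{i \in S} (y_i - x_i)\) over the nonempty polytope \(\{y \in C(v) \mid y(S) = v(S)\}\). If \(g(y) > 0\), then \(y\) dominates \(x\).

Suppose that \(g(y) \leq 0\). The collection \(\tau(y)\) contains \(S\) and lies in the tight collection of a vertex, so some \(\sigma\) settles the restriction of \(\mu\) to \(\tau(y)\) via \(S\). The state \(z = x + t \sigma\) satisfies \(z(S) = v(S)\), \(z(T) \geq v(T)\) for all \(T \in \tau(y)\), and \(g(z) > 0\). For small \(\varepsilon > 0\), the point \(y + \varepsilon (z - y)\) is then in the same polytope and has a larger value of \(g\), a contradiction.

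\medskip

For the second statement, let \(y\) be a vertex and \(S \in \tau(y)\). By genericity, there is a core element near \(y\) at which only \(S\) is tight. So \(S\) is vital and exact, hence extendable. Choose \(d \in \Sigma\) with \(d(T) = -\lvert T \rvert\) for all \(T \in \tau(y)\), and put \(x = y + \varepsilon d\). For small \(\varepsilon > 0\), the vector \((x_i + \varepsilon)_{i \in S}\) is in the core of the subgame on \(S\). Extend it to \(z \in C(v)\). Then \((z - x)/\varepsilon\) settles \((\lvert T \rvert)_{T \in \tau(y)}\) via \(S\).
\end{proof}

The new condition covers an open set of games that are not vital-exact extendable.

\begin{example}
Let \(N = \{1, \ldots, 6\}\), \(S = \{1,2,3,4\}\), \(T = \{1,2,5\}\) and \(R = \{1,3,6\}\). Give worth \(5\) to \(N\), worth \(2\) to \(S\), \(T\) and \(R\), worth \(0\) to the singletons, and worth \(-1\) to the other coalitions. Only \(S\) is tight at the core element \((1.1, 0.3, 0.3, 0.3, 1.5, 1.5)\), so \(S\) is vital and exact. It is not extendable, because an extension of \((0,0,0,2)\) would need \(y_5, y_6 \geq 2\) and \(y_5 + y_6 = 3\).

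Put \(\mu_S = 10\), \(\mu_T = \mu_R = 3\), and \(\mu = 1\) on the singletons. Let \(y \in C(v)\) and \(W \in \tau(y)\). We settle the restriction of \(\mu\) to \(\tau(y)\) via \(W\). If \(W \neq S\), there is a state \(z\) that agrees with \(y\) on \(W\), is positive outside \(W\), and gives more than \(2\) to the following players:
\begin{itemize}
\item[\(\circ\)] players \(2\) and \(3\) if \(W = \{1\}\), and player \(1\) if \(W\) is another singleton,
\item[\(\circ\)] player \(3\) if \(W = T\), and player \(2\) if \(W = R\).
\end{itemize}
Then \(z - y\) is positive on every member of \(\tau(y)\) not contained in \(W\). It suffices to add a large multiple of \(z - y\) to a side payment that gives \(1\) to each player of \(W\). If \(W = S\), then \(y_5 + y_6 = 3\). Use \((7,1,1,1,-5,-5)\) when \(y_5\) and \(y_6\) are positive. When \(y_5 = 0\), neither \(R\) nor \(\{6\}\) is tight, and \((7,1,1,1,1,-11)\) works. The case \(y_6 = 0\) is symmetric. By Theorem~\ref{th:global}, the core is stable.

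Every nearby game is balanced, because no coalition is tight at the core element \((3, 0.4, \ldots, 0.4)\). By compactness, the tight collections of its core elements lie in those of \(v\), so the same \(\mu\) applies. The coalition \(S\) also remains vital, exact and not extendable, because the inequalities used above have slack.
\end{example}

\section{Blind spots and successive dominations}\label{sec:reach}

We now let the players renegotiate several times, under the rule used in~\cite{LM24} to define blind spots.

\begin{definition}
A move from a state \(x\) to a state \(y\) is \emph{consensual} if \(y\) dominates \(x\) and \(y(T) \geq x(T)\) for all \(T \in \phi(x)\). A set of states is \emph{invariant} if no consensual move leaves it.
\end{definition}

A domination by a core element is consensual, and no consensual move starts in a blind spot. If \(S \in \phi(x)\) is a leader of a collection containing \(\phi(x)\), with witness \(\sigma\), then the move from \(x\) to \(x + t \sigma\) is consensual whenever \(0 < t \sigma(S) \leq e_S(x)\).

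\medskip

Theorem~\ref{th:LM} thus provides a move from each state outside the core and the blind spots, but this does not yet lead to the core. A leader with a tiny excess may only allow a tiny move, and that move may aggrieve new coalitions, so the negotiation could stall. The next lemma removes such leaders in finitely many moves.

\begin{lemma}\label{lem:counter}
Let \(x^*\) be a state, let \(S_1, \ldots, S_r\) be distinct members of \(\tau(x^*)\) with \(r \geq 0\), and put
\[
\calD_j = \big(\phi(x^*) \cup \tau(x^*)\big) \setminus \{S_1, \ldots, S_{j-1}\} \qquad (1 \leq j \leq r+1).
\]
Assume that \(S_j\) is a leader of \(\calD_j\) for each \(j \leq r\), and let the states \(x^k\) tend to \(x^*\). Then, for large \(k\), fewer than \(2^r\) consensual moves lead from \(x^k\) to a state \(y^k\) with \(\phi(y^k) \subseteq \calD_{r+1}\), and \(y^k\) tends to \(x^*\).
\end{lemma}

\begin{proof}
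Let \(\sigma^j\) be a witness for \(S_j\) in \(\calD_j\), normalized by \(\sigma^j(S_j) = 1\). The maps \(g_j(x) = x + e_{S_j}(x) \sigma^j\) are continuous and fix \(x^*\). On some neighborhood of \(x^*\) we have \(\phi(x) \subseteq \calD_1\). The images of \(x^k\) under the finitely many compositions of at most \(2^r\) maps \(g_j\) all tend to \(x^*\), so they lie in this neighborhood for large \(k\).

Start from \(x^k\). As long as some \(S_j\) is aggrieved at the current state \(x\), take the least such \(j\) and move to \(g_j(x)\). The move is consensual because \(\phi(x) \subseteq \calD_j\). It satisfies \(S_j\), and it raises the payment of every \(S_l\) with \(l > j\). It therefore strictly decreases the integer
\[
\sum_{j \,:\, S_j \in \phi(x)} 2^{j-1},
\]
which is initially less than \(2^r\). When this integer reaches zero, \(\phi(x) \subseteq \calD_{r+1}\).
\end{proof}

\begin{theorem}\label{th:reach}
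For a balanced game, the following are equivalent:
\begin{enumerate}
\item[(i)] the game has no blind spot,
\item[(ii)] every nonempty closed invariant set of states meets the core.
\end{enumerate}
If the game is also generic, they are equivalent to:
\begin{enumerate}
\item[(iii)] from every state, finitely many consensual moves lead to the core.
\end{enumerate}
\end{theorem}

\begin{proof}
A single state in a blind spot forms a closed invariant set, so each of (ii) and (iii) implies (i). Assume (i). By Theorem~\ref{th:LM}, every nonempty feasible collection has a leader.

Let \(E(x)\) be the largest excess at \(x\), taken over all coalitions including \(N\). The function \(E\) is continuous and nonnegative, and it vanishes exactly on the core. Its sublevel sets are compact, because the singletons bound all the coordinates from below. If \(x \notin C(v)\) and \(\sigma(T) > 0\) for all \(T \in \phi(x)\), then
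\begin{equation}\label{eq:descent}
E(x + t \sigma) < E(x) \qquad \text{for all small } t > 0.
\end{equation}
On a nonempty closed invariant set, \(E\) attains its minimum at some \(x\). If \(x\) were outside the core, a witness for a leader of \(\phi(x)\) would give a consensual move satisfying~\eqref{eq:descent}. This proves (ii).

\medskip

Now let the game be generic. Fix a state, and let \(Y\) be the set of states reached from it by finitely many consensual moves. Choose \(x^k \in Y\) such that \(E(x^k)\) tends to \(\inf_Y E\) and \(x^k\) tends to some state \(x^*\). Then \(E(x^*) = \inf_Y E\).

Every collection \(\calD\) with \(\phi(x^*) \subseteq \calD \subseteq \phi(x^*) \cup \tau(x^*)\) is feasible. Indeed, choose \(d \in \Sigma\) equal to \(-1\) on the coalitions of \(\tau(x^*) \cap \calD\) and to \(0\) on those of \(\tau(x^*) \setminus \calD\). Then \(\phi(x^* + \varepsilon d) = \calD\) for small \(\varepsilon > 0\). Starting from \(\phi(x^*) \cup \tau(x^*)\), repeatedly remove a leader of the current collection that belongs to \(\tau(x^*)\), as long as there is one. The remaining collection \(\calD\) is either empty or has a leader \(S \in \phi(x^*)\). Lemma~\ref{lem:counter} gives states \(y^k \in Y\) that tend to \(x^*\) and satisfy \(\phi(y^k) \subseteq \calD\).

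If \(\calD\) is empty, \(y^k\) is in the core, as required. Otherwise, let \(\sigma\) be a witness for \(S\) in \(\calD\). By~\eqref{eq:descent}, we can fix \(t > 0\) with \(t \sigma(S) < e_S(x^*)\) and \(E(x^* + t \sigma) < E(x^*)\). For large \(k\), the move from \(y^k\) to \(y^k + t \sigma\) is consensual, and \(E(y^k + t \sigma) < \inf_Y E\). This is a contradiction.
\end{proof}

\begin{example}
Let \(N = \{1,2,3,4\}\), \(v(N) = 6\), \(v(\{1,2\}) = 3\) and \(v(\{1,3\}) = 4\). Give worth \(0\) to the singletons and \(-1\) to the other coalitions, and consider any generic game close to this one. An aggrieved singleton is always a leader. If no singleton is aggrieved, then \(\phi(x) \subseteq \{\{1,2\}, \{1,3\}\}\), and each member is a leader with witness \((1,1,1,-3)\). There is no blind spot, so the core can be reached from every state. However, the core has a vertex near \((1,2,3,0)\) whose tight collection is \(\{\{1,2\}, \{1,3\}, \{4\}\}\). By Example~\ref{ex:collections} and Theorem~\ref{th:local}, the core is not even locally stable.
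\end{example}

\section{What feasible collections cannot decide}\label{sec:limits}

Theorem~\ref{th:LM} gives a list of collections that are never feasible when the core is stable. One may hope to characterize core stability by lengthening this list. We show that this is impossible, by first turning polytopes into cores. The device that makes several players carry the same coordinate is the familiar one of glove markets~\cite{Shapley}, and the use of exact singletons parallels the analysis of assignment games in~\cite{SR}.

\medskip

Let \(D\) be a finite set with at least two elements, and let \(P \subseteq \bbR^D\) be a nonempty polytope. Write \(m(a) = \min_{y \in P} \langle a, y \rangle\). We say that a nonzero vector \(a\) \emph{corrects} a point \(u \in \bbR^D\) if some \(y \in P\) satisfies
\[
\langle a, y \rangle = m(a) \qquad \text{and} \qquad a_j (y_j - u_j) > 0 \ \text{ whenever } a_j \neq 0.
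\]
This implies \(\langle a, u \rangle < m(a)\).

Let \(A \subseteq \bbZ^D \setminus \{0\}\) be a finite set that contains the unit vectors and their opposites, and such that the inequalities \(\langle a, u \rangle \geq m(a)\), \(a \in A\), describe \(P\). Let \(k\) be the largest absolute value of a coordinate of a vector of \(A\). Take the players
\[
N = D \times \{+1, -1\} \times \{1, \ldots, k\},
\]
and define \(\iota : \bbR^D \to \Sigma\) by \(\iota(u)_{(j,s,l)} = s u_j\). For \(a \in A\), let \(S_a\) consist of the players \((j,s,l)\) with \(l \leq s a_j\), so that \(\iota(u)(S_a) = \langle a, u \rangle\). Call \emph{listed} the grand coalition, the singletons, the coalitions \(S_a\), and the \emph{opposite pairs} \(\{(j,+1,l), (j,-1,l')\}\). Define a game by
\[
v(S) = \begin{cases}
\min_{u \in P} \iota(u)(S), & \text{if } S \text{ is listed}, \\
\min_{u \in P} \iota(u)(S) - 1, & \text{for the other coalitions}.
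\end{cases}
\]

\begin{lemma}\label{lem:game}
The core of this game is \(\iota(P)\). Every state outside \(\iota(\bbR^D)\) is dominated by a core element. A state \(\iota(u)\) is dominated by a core element if and only if some \(a \in A\) corrects \(u\).
\end{lemma}

\begin{proof}
The grand coalition and the opposite pairs have worth \(0\), and each opposite pair belongs to a partition of \(N\) into opposite pairs. A state that aggrieves none of them therefore pays each of them \(0\), and has the form \(\iota(u)\). The coalitions \(S_a\) then give \(C(v) \subseteq \iota(P)\). The reverse inclusion is clear.

Let \(x\) be a state outside \(\iota(\bbR^D)\). If it aggrieves a singleton, it is dominated by a core element at which this singleton is tight. Otherwise, take an aggrieved pair formed by \(i = (j,+1,l)\) and \(i' = (j,-1,l')\). We have
\[
\min_{y \in P} y_j \leq x_i < -x_{i'} \leq \max_{y \in P} y_j.
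\]
Some \(y \in P\) thus satisfies \(x_i < y_j < -x_{i'}\), and \(\iota(y)\) dominates \(x\) via \(\{i, i'\}\).

Finally, a core element pays each unlisted coalition more than its worth, and \(\iota(u)\) aggrieves neither \(N\) nor an opposite pair. So a core element can dominate \(\iota(u)\) only via a singleton or some \(S_a\). Such a domination means precisely that the corresponding vector of \(A\) corrects \(u\).
\end{proof}

For a nonempty set \(L \subseteq D\), we write \(u_L\) and \(P_L\) for the projections on \(\bbR^L\).

\begin{lemma}\label{lem:links}
Assume that the normal fan of \(P_L\) is rational. There is a finite set \(A_L\) of nonzero integer vectors supported in \(L\), depending only on this fan, such that some \(a \in A_L\) corrects \(u\) if and only if \(u_L \notin P_L\). If \(L\) is a singleton, \(A_L\) consists of the corresponding unit vector and its opposite.
\end{lemma}

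\begin{proof}
Intersect each inner normal cone of \(P_L\) with each closed orthant of \(\bbR^L\). This gives finitely many pointed rational cones. Let \(A_L\) consist of the primitive integer generators of their extreme rays.

If \(u_L \in P_L\), then \(\langle a, u \rangle \geq m(a)\) for all \(a \in A_L\), and none of them corrects \(u\). Otherwise, choose \(y \in P\) such that \(y_L\) is the point of \(P_L\) nearest to \(u_L\). The nonzero vector \(y_L - u_L\) lies in the inner normal cone at \(y_L\). It is therefore a combination, with positive coefficients, of vectors of \(A_L\) that lie in this cone and in one common orthant. Any of these vectors \(a\) has \(\langle a, y \rangle = m(a)\). Since no cancellation occurs within an orthant, \(a_j (y_j - u_j) > 0\) whenever \(a_j \neq 0\).
\end{proof}

\begin{theorem}\label{th:impossible}
There exist balanced games \((N,v)\) and \((N,v')\) such that
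\begin{enumerate}
\item[\(\circ\)] the core of \(v'\) is stable,
\item[\(\circ\)] the core of \(v\) is locally stable, but not stable,
\item[\(\circ\)] every collection that is feasible for \(v\) is feasible for \(v'\).
\end{enumerate}
Consequently, there is no list of collections such that a balanced game on \(N\) has a stable core if and only if none of its feasible collections is on the list.
\end{theorem}

\begin{proof}
\emph{The polytopes.} For \(\xi = (p,q,t) \in \bbR^3\), consider the linear forms
\begin{gather*}
f_1 = 2p - q, \qquad f_2 = 2q - p, \qquad f_3 = t, \\
f_4 = 2p - 4(q+t), \qquad f_5 = 4(q+t) - p, \\
f_6 = 2q - 4(p-t), \qquad f_7 = 4(p-t) - q.
\end{gather*}
Note that \(f_4 + f_5 = p\) and \(f_6 + f_7 = q\). For \(h \geq 0\), put
\[
B_h = \{\xi \mid f_1, f_2 \in [-1,2],\ \lvert t \rvert \leq h\} \qquad \text{and} \qquad G_h = \{\xi \in B_h \mid p \geq 0,\ q \geq 0\}.
\]
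The map \(f = (f_1, \ldots, f_7)\) is injective, and its image is defined by four rational equations \(\sum_j \gamma_{rj} u_j = 0\), \(1 \leq r \leq 4\). Let \(\bbR^D\) have the \(35\) coordinates \(u_j\) and \(z_{r,j}\), for \(1 \leq j \leq 7\) and \(1 \leq r \leq 4\), and read \(z_{r,0}\) as \(z_{r,7}\). Let \(V\) be the subspace defined by
\begin{equation}\label{eq:links}
z_{r,j} - z_{r,j-1} = \gamma_{rj} u_j \qquad (1 \leq r \leq 4,\ 1 \leq j \leq 7).
\end{equation}
Summing over \(j\) shows that a point of \(V\) has \((u_1, \ldots, u_7) = f(\xi)\) for a unique \(\xi\). The point \(\xi\) and the four numbers \(z_{r,7}\) form linear coordinates on \(V\). Let \(P_h \subseteq V\) be defined by \(\xi \in G_h\) and \(\lvert z_{r,7} \rvert \leq K\) for all \(r\), where the integer \(K\) is chosen below.

\medskip

\emph{The games.} Call \emph{links} the singletons of \(D\) and the triples of coordinates \(\{z_{r,j-1}, u_j, z_{r,j}\}\). The polytope \(P_h\) is the Minkowski sum of \(P_0\) and \(h\) times a fixed segment. Hence the normal fans of its projections are rational and do not depend on \(h > 0\). Let \(A\) consist of the sets \(A_L\) of Lemma~\ref{lem:links} for all links \(L\), and of the two vectors \(a\) and \(b\) representing the forms \(u_4 + u_5\) and \(u_6 + u_7\). We have \(m(a) = m(b) = 0\).

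Let \(Q_h\) be the set of points of \(\bbR^D\) whose projection on each link lies in the projection of \(P_h\). A point of \(Q_h\) satisfies~\eqref{eq:links}, \(\xi \in B_h\) and \(\lvert z_{r,7} \rvert \leq K\). It therefore belongs to \(P_h\) if and only if \(p, q \geq 0\). A point outside \(Q_h\) is corrected by a vector of some \(A_L\), and so violates its inequality. Thus \(A\) describes \(P_h\), and we obtain games \(v_h\), \(h > 0\), on one set of players. By Lemmas~\ref{lem:game} and~\ref{lem:links}, the states outside the core that no core element dominates correspond to the points of \(Q_h \setminus P_h\) that neither \(a\) nor \(b\) corrects.

\medskip

\emph{The corrected points.} Take a point of \(Q_h\), with \(\xi = (p,q,t)\). On the face of \(G_h\) where the first coordinate vanishes, the sum \(w\) of the other two ranges over \([-h, 1+h]\), and \((f_4, f_5) = (-4w, 4w)\). Hence \(a\) corrects our point if and only if some \(w \in [-h, 1+h]\) satisfies
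\[
q + t - p/4 < w < q + t - p/2.
\]
This requires \(p < 0\). In that case, \(f_1 \geq -1\) gives \(q + t - p/4 \leq 1 + h + 7p/4 < 1 + h\). Using also the symmetry \((p,q,t) \mapsto (q,p,-t)\), we obtain
\begin{align*}
a \text{ corrects the point} &\iff p < 0 \ \text{ and } \ f_2/2 + t > -h, \\
b \text{ corrects the point} &\iff q < 0 \ \text{ and } \ f_1/2 - t > -h.
\end{align*}
If \(p < 0 \leq q\), then \(f_2 > 0\) and \(a\) corrects the point. If \(q < 0 \leq p\), then \(b\) does. If \(p\) and \(q\) are negative and neither vector corrects it, then
\[
-1 \leq (f_1 + f_2)/2 \leq -2h.
\]
So the core of \(v_h\) is stable for every \(h > 1/2\). For \(h = 1/2\), equality forces \(f_1 = f_2 = -1\) and \(t = 0\). The uncorrected points of \(Q_{1/2} \setminus P_{1/2}\) are thus exactly those with \(\xi = \xi^* = (-1,-1,0)\). They lie in an affine subspace disjoint from \(P_{1/2}\), so the core of \(v = v_{1/2}\) is locally stable.

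\medskip

\emph{An undominated state.} Let \(u^*\) be the point of \(V\) with \(\xi = \xi^*\) and \(z_{r,7} = 0\) for all \(r\). We have \(f(\xi^*) = (-1,-1,0,2,-3,2,-3)\). Each \(f_j\) takes the value \(f_j(\xi^*)\) at a point \(\xi^j\) of \(G_{1/2}\), namely, for \(j = 1, \ldots, 7\),
\[
(0,1,0), \ \ (1,0,0), \ \ (0,0,0), \ \ (0,0,-\tfrac12), \ \ (1,0,-\tfrac12), \ \ (0,0,\tfrac12), \ \ (0,1,\tfrac12).
\]
Given \(r\) and \(j\), take a point of \(V\) with \(\xi = \xi^j\), and adjust \(z_{r,7}\) so that it agrees with \(u^*\) in the coordinate \(z_{r,j-1}\). By~\eqref{eq:links}, it agrees with \(u^*\) on the whole link \(\{z_{r,j-1}, u_j, z_{r,j}\}\). Choose \(K\) so large that these \(28\) points lie in \(P_{1/2}\). Every link is contained in one of these triples, so \(u^* \in Q_{1/2}\). Hence the core of \(v\) is not stable.

\medskip

\emph{The feasible collections.} For \(h > 1/2\) we have \(v_h \leq v\) and \(v_h(N) = v(N)\), and \(v_h\) tends to \(v\) as \(h\) decreases to \(1/2\). A fixed state therefore aggrieves the same coalitions in \(v_h\) as in \(v\), once \(h\) is close enough to \(1/2\). Choose one state in each of the finitely many regions of \(v\), and take \(v' = v_h\) with \(h > 1/2\) suitable for all of them.

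If a list as in the statement existed, it would contain a feasible collection of \(v\). This collection is feasible for \(v'\), whose core is stable, a contradiction.
\end{proof}

\section{Concluding remarks}

The existence of a leader, identified in~\cite{LM24}, is the weakest of three conditions on a collection of coalitions. A leader can settle some positive claim, a free member can settle every positive claim, and in a concordant collection every claim can be settled. For generic balanced games, two of these conditions have an exact meaning for the formation of the grand coalition. Leaders in all the nonempty feasible collections mean that the core can always be reached by finitely many consensual moves. Concordance at all the vertices means that one domination suffices near the core.

\medskip

Two questions remain open. We do not know whether genericity can be removed from statement (iii) of Theorem~\ref{th:reach}. Moreover, the games of Theorem~\ref{th:impossible} are not generic, so our results do not decide whether concordance at every vertex implies the stability of the core of a generic game.

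\end{document}
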